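# Sharp Eigengap Thresholds for Training Hard Parameter Sharing in High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When several regression tasks label the same inputs, training a shared linear layer reduces to principal component analysis, and every local minimum is global. We ask how much of this survives when each task draws its own $n$ inputs from one common Gaussian distribution in dimension $p$. The answer depends on the ratio $\theta=\lambda_{r+1}/\lambda_r$ of eigenvalues of the tasks' Gram matrix, where $r$ is the width of the shared layer. We find two sharp thresholds, and neither depends on the noise level. First, the training loss has a single local minimum if $\theta<(1-p/n)^2$, and it can have spurious ones at any larger ratio. We prove this for two tasks at every $n/p>1$, and for any number of tasks and any width once $n/p$ exceeds an absolute constant. Some such restriction is necessary: when $n/p$ is close to one, even noiseless tasks of rank exactly $r$ can have spurious minima. Second, at every $n/p>1$, training takes polynomial time if $\theta<(n-p)/(n+p)$, and it is NP-hard under randomized reductions above this value.

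## 1 Introduction

Hard parameter sharing (HPS) fits several tasks with one shared layer and one output layer per task. Anonymous (2021) computed its bias and variance for linear regression when the sample size is proportional to the dimension. For tasks with identical features, that paper identifies the global minimizer of the training loss. For tasks with separate features, it points to non-convexity as an obstacle. It then treats local minimizers for two tasks, and locates the global one when the two tasks are nearly equal.

We study the obstacle itself. We remove covariate shift and give all tasks the same sample size, so the only change from identical features is that each task samples its inputs independently. The population loss is then still a principal component problem, and any difficulty comes from finite samples. *How related must the tasks be for training to remain easy?*

### 1.1 Setup and Main Results

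There are $t$ tasks. Task $i$ has features $X^{(i)}\in\mathbb R^{n\times p}$ with i.i.d. $N(0,\Sigma)$ rows, where $\Sigma\succ0$. Its labels are $Y^{(i)}=X^{(i)}\beta^{(i)}+\sigma\varepsilon^{(i)}$, where $\sigma\ge0$ and $\varepsilon^{(i)}\sim N(0,\mathrm{Id})$. All features and noise vectors are independent. We fix $\gamma\in(0,1)$ and take $n=\lceil p/\gamma\rceil$. For a width $1\le r<t$, HPS minimizes
$$f(A,B)=\sum_{i=1}^t\|X^{(i)}BA_i-Y^{(i)}\|^2,\qquad B\in\mathbb R^{p\times r},\quad A=[A_1,\dots,A_t]\in\mathbb R^{r\times t}.$$
We count minimizers up to the symmetry $(A,B)\mapsto(RA,BR^{-1})$. A local minimizer is *spurious* if it is not global.

Let $B^\star=[\beta^{(1)},\dots,\beta^{(t)}]$. Let $\lambda_1\ge\dots\ge\lambda_t$ be the eigenvalues of $G=B^{\star\top}\Sigma B^\star$. We assume $\lambda_r>0$ and set $\theta=\lambda_{r+1}/\lambda_r$.

**Main results.** Theorems 3.1 and 4.1 give the following picture, in the worst case over tasks with a given ratio $\theta$.

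| Eigenvalue ratio | Local minima | Global training |
|---|---|---|
| $\theta<(1-\gamma)^2$ | exactly one, if $t=2$ or $\gamma\le\gamma_0$ | polynomial time |
| $(1-\gamma)^2<\theta<\frac{1-\gamma}{1+\gamma}$ | can be spurious | polynomial time |
| $\theta>\frac{1-\gamma}{1+\gamma}$ | can number $2^{t-1}$ at width one | NP-hard |

Here $\gamma_0>0$ is an absolute constant, which we do not compute. Theorem 3.3 shows that it cannot be taken to be one. In terms of the singular values of $\Sigma^{1/2}B^\star$, the first row asks for a relative gap larger than $p/n$.

**Proof techniques.** After eliminating $B$, the loss converges to a weighted principal component problem in which each task's weight decreases with its own leverage. Every critical point of this problem is an invariant subspace of a diagonally corrected Gram matrix. It is a global minimizer if it is the leading invariant subspace. The main step shows that any other local minimizer forces $\theta\ge(1-\gamma)^2$, uniformly in $t$, $r$ and the rest of the spectrum.

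### 1.2 Related Work

For identical features, the absence of spurious minima goes back to Baldi and Hornik (1989); see Wu et al. (2020) for the multi-task form. Anonymous (2021) and Yang et al. (2025) give risk asymptotics for HPS. Tripuraneni et al. (2021), Ding et al. (2026) and Cai et al. (2026) study algorithms and rates for tasks that share a subspace exactly, which is the case $\theta=0$.

For general low-rank problems, sharp landscape thresholds are known in terms of restricted condition numbers when the target has low rank (McRae and Zhang, 2026; T. Zhang, 2024). For inexact or higher-rank targets, Park et al. (2017), Ha et al. (2018) and Uschmajew and Vandereycken (2020) give sufficient conditions. Our loss has extreme curvatures $(1\pm\sqrt\gamma)^2$. Theorem 2 of Ha et al., for example, then asks that the gradient at the optimum be smaller in spectral norm than $1-6\sqrt\gamma+\gamma$ times the optimum's $r$-th singular value. This is a gap of order $\sqrt{p/n}$, and it involves the noise. We show that the correct gap is $p/n$ at every noise level.

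Weighted low-rank approximation is NP-hard (Gillis and Glineur, 2011), and matrix completion can have exponentially many local minima (Yalcin et al., 2021). Those constructions choose the measurements adversarially, whereas ours are isotropic Gaussian. At width one and small $\gamma$, our limit resembles the quartic-quadratic problem of H. Zhang et al. (2019). Our optimality certificate is an analogue of their Theorem 2.1.

**Organization.** Section 2 derives the limiting objective. Sections 3 and 4 present the two thresholds, and Section 5 concludes. Appendices A–D contain the proofs.

**Notations.** We write $\circ$ for the entrywise product and $M[x]=x^*Mx$. A vector used as a matrix stands for the corresponding diagonal matrix. The orthogonal projection onto a subspace $S$ is $\Pi_S$. "With high probability" means with probability tending to one as $p\to\infty$.

## 2 A Limiting Objective for Multiple Tasks

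For $A$ of rank $r$, the value $\min_Bf(A,B)$ depends only on the row space $S$ of $A$. We call it $g(S)$. For an orthogonal projection $P$ of rank $r$ in $\mathbb R^t$, define
$$Q=\mathrm{Id}-P,\quad h_i=P_{ii},\quad q_i=1-h_i,\quad w_i=1-\gamma h_i,\quad d_i=w_i+\gamma q_i,\quad D=\operatorname{diag}(w)^{1/2}.$$
Note that $1-\gamma\le w_i\le1$ and $q_i\le w_i\le d_i\le1+\gamma$.

**Lemma 2.1.** *The map $P\mapsto S=D^{-1}\operatorname{ran}P$ is a diffeomorphism of the Grassmannian.*

We use $P$ and $S$ interchangeably. The limiting objective is
$$F=\min_B\sum_iw_i\|\Sigma^{1/2}(BA_i-\beta^{(i)})\|^2=\langle G,DQD\rangle.\tag{2.1}$$

**Proposition 2.2.** *There is $C_0=C_0(\gamma)$ with the following property. If $\lambda_1,\sigma\le1$, $\epsilon\in(0,\frac14]$ and $p\ge(t/\epsilon)^{C_0}$, then with probability at least $1-\epsilon$,*
$$\sup_S\big|g(S)/n-F(S)-\sigma^2(t-\gamma r)\big|\le\epsilon.$$
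*For fixed $t,\sigma$ and convergent $G$, the difference tends to zero in $C^2$ in probability. Moreover, the local minimizers of $f$ correspond to those of $g$ with high probability.*

The noise only adds a constant, which is why the thresholds do not involve $\sigma$.

**Lemma 2.3.** *$P$ is a critical point of $F$ if and only if some symmetric $H$ commutes with $P$ and satisfies*
$$DGD=H-\nu,\qquad \nu_i=\gamma m_i/d_i,\qquad m_i=(QHQ)_{ii}.\tag{2.2}$$
*In that case let $a$ be the smallest eigenvalue of $H$ on $\operatorname{ran}P$, and let $b$ be its largest eigenvalue on $\operatorname{ran}Q$. Then:*

*(i) $H\succeq0$, $\ 0\le\nu_i\le\gamma b$, and $b-\nu_i\ge bw_i/(1+\gamma)$.*

*(ii) $\lambda_r\le\max(a,b)/(1-\gamma)$ and $\lambda_{r+1}\ge\min_i(\min(a,b)-\nu_i)/w_i$.*

*(iii) In suitable linear coordinates $T=PTQ$ on the tangent space, half the Hessian of $F$ is*
$$\mathcal H(T)=\operatorname{Tr}(T^\top HT)-\operatorname{Tr}(\tilde TH\tilde T^\top)-\frac4\gamma\sum_i\nu_iw_ie_i^2,\tag{2.3}$$
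*where $L=\gamma(\mathrm{Id}-\gamma P\circ P)^{-1}$, $\ e=L\,(T_{ii})_{i\le t}$, and $\tilde T=T-2PeQ$.*

*(iv) If $a>b$, then $P$ is the unique global minimizer of $F$, and $\mathcal H$ is positive definite.*

## 3 A Sharp Threshold for Spurious Local Minima

In this section $t,r,\sigma$ are fixed and $p\to\infty$. We let $G$ denote the limit of $B^{\star\top}\Sigma B^\star$.

**Theorem 3.1.** *There is an absolute constant $\gamma_0>0$ such that the following hold.*

*(i) Suppose $\theta<(1-\gamma)^2$, and either $t=2$ or $\gamma\le\gamma_0$. With high probability, $f$ has exactly one local minimizer, and $g$ has a direction of negative curvature at every other critical point. The same conclusion holds for all $t$ and $\gamma$ if $\theta<1-4\gamma$.*

*(ii) For all $t,r,\gamma$ and every $\theta\in((1-\gamma)^2,1)$, there are a $G$ with ratio $\theta$ and a constant $c>0$ such that, with high probability, $f$ has a local minimum of value at least $\min f+cn$.*

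**Example 3.2 (Random effects).** Take two tasks of unit norm and correlation $\rho\in(0,1)$, so that $\theta=(1-\rho)/(1+\rho)$. This is the limit of the random-effect model in Anonymous (2021), with $\rho$ the shared fraction of the signal variance. Up to scaling, it is also the matrix used to prove part (ii). Apart from the boundary case, a spurious minimum therefore exists exactly when
$$\rho<\frac{1-(1-\gamma)^2}{1+(1-\gamma)^2}.$$
At $n=2p$, every correlation below $3/5$ produces one. At this minimum the two output weights are asymptotically opposite, so the model fits the tasks' difference and discards their shared component.

A restriction on $\gamma$ in part (i) cannot be avoided.

**Theorem 3.3.** *For every $\gamma<1$ sufficiently close to one, there are nine tasks with $\operatorname{rank}G=7$ for which HPS of width seven has a spurious local minimum with high probability. This holds even when $\sigma=0$.*

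**Proof overview.** By Lemma 2.3(iv), we must exclude local minimizers with $a\le b$. The Hessian gives $a\ge(1-\gamma)^2b$. We show that the eigengap forces near equality, which concentrates the two extreme eigenvectors of $H$ on two tasks. An expansion around Example 3.2 then gives a contradiction. Its errors are proportional to the distance from that example, and this is what makes the threshold exact. See Appendices B and C.

## 4 A Sharp Threshold for Polynomial-time Training

We now let $t$ grow, and take $\gamma$ rational, $\Sigma=\mathrm{Id}$ and $\lambda_1,\sigma\le1$. We say that HPS is *tractable at $\theta_0\in(0,1]$* if there are a constant $C_1$ and a randomized polynomial-time algorithm with the following guarantee. Whenever $\theta\le\theta_0$, $\epsilon\in(0,\frac14]$ and $p\ge(t/\epsilon)^{C_1}$, the algorithm takes the data, $r$ and $\epsilon$, and returns $(A,B)$ with
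$$f(A,B)\le\min f+\epsilon n$$
with probability at least $2/3$. Real numbers are read and sampled to polynomially many bits.

**Theorem 4.1.** *Let $\theta_\star=(1-\gamma)/(1+\gamma)$.*

*(i) HPS is tractable at every $\theta_0<\theta_\star$.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, HPS is not tractable at any $\theta_0>\theta_\star$, even for $r=1$ and $\sigma=0$.*

*(iii) For $r=1$, every fixed $t$ and every $\theta\in(\theta_\star,1]$, some $G$ with ratio $\theta$ gives at least $2^{t-1}$ local minimizers with high probability.*

**Proof overview.** Relaxing $K=DQD$ in (2.1) gives a semidefinite program in a matrix $K$ and a vector $h'\in[0,1]^t$:
$$\min\ \langle G,K\rangle\quad\text{subject to}\quad0\preceq K\preceq\mathrm{Id}-\gamma h',\quad K_{ii}\ge(1-\gamma h_i')(1-h_i'),\quad\sum_ih_i'=r.\tag{4.1}$$
Below $\theta_\star$, a critical point with $a>b$ exists and certifies that the relaxation is exact. Above $\theta_\star$, tasks orthogonal to the leading one can receive output weights of prescribed size and arbitrary sign. Weak correlations among these tasks then encode Max-Cut. See Appendix D.

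## 5 Conclusions and Discussions

Independent sampling alone can make HPS hard to train. Spurious minima and computational hardness appear at two different explicit eigengaps, and between them a convex program succeeds where local search can be trapped.

We have not determined the landscape threshold for $t\ge3$ and $\gamma>\gamma_0$. By Theorem 3.3, its formula must change somewhere in that range. Our hardness result concerns worst-case task vectors and inverse-polynomial accuracy. It would also be interesting to see how unequal sample sizes and covariate shift move the two thresholds.

## References

- Anonymous. Sharp bias-variance tradeoffs of hard parameter sharing in high-dimensional linear regression. Submitted to AISTATS, 2021.
- Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- P. Baldi and K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.
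- T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- S. Ding, F. Du, and C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
- N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- W. Ha, H. Liu, and R. F. Barber. An equivalence between stationary points for rank constraints versus low-rank factorizations. arXiv:1812.00404v1, 2018.
- A. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
- D. Park, A. Kyrillidis, C. Caramanis, and S. Sanghavi. Non-square matrix sensing without spurious local minima via the Burer-Monteiro approach. *AISTATS*, 2017.
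- P. Stein. Some general theorems on iterants. *J. Res. Nat. Bur. Standards*, 1952.
- G. Temple. The theory of Rayleigh's principle as applied to continuous systems. *Proc. Roy. Soc. A*, 1928.
- N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.
- A. Uschmajew and B. Vandereycken. On critical points of quadratic low-rank matrix optimization problems. *IMA J. Numer. Anal.*, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wu, H. R. Zhang, and C. Ré. Understanding and improving information transfer in multi-task learning. *ICLR*, 2020.
- B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi. Factorization approach for low-complexity matrix completion problems. arXiv:2110.10279, 2021.
- F. Yang, H. R. Zhang, S. Wu, C. Ré, and W. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR*, 2025.
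- H. Zhang, A. Milzarek, Z. Wen, and W. Yin. On the geometric analysis of a quartic-quadratic optimization problem under a spherical constraint. arXiv:1908.00745, 2019.
- T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704, 2024 (revised version).

## A Proofs for Section 2

**Proof of Lemma 2.1.** Given $A$ with row space $S$, consider
$$\psi(s)=\sum_i(\exp s_i-s_i)+\gamma\log\det\big(A\operatorname{diag}(\exp s)A^\top\big).$$
The last term is convex by the Cauchy–Binet formula, so $\nabla^2\psi\succeq\operatorname{diag}(\exp s)$. At $s=\log w$, we have $\partial_i\psi=w_i-1+\gamma P_{ii}$, where $P$ projects onto $\operatorname{diag}(w)^{1/2}S$. Brouwer's theorem gives a zero of this gradient with $w\in[1-\gamma,1]^t$. It is unique by strict convexity, and smooth in $S$ by the implicit function theorem. This constructs the inverse map. ∎

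The same Hessian bound gives
$$\|\hat w-w\|\le(1-\gamma)^{-1}\|\nabla\psi(\log\hat w)\|\qquad\text{for all }\hat w\in[1-\gamma,1]^t.\tag{A.1}$$

**Proof of Proposition 2.2.** We use two standard facts (Vershynin, 2018).

- The singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie in $\sqrt N\pm(\sqrt k+s)$ with probability at least $1-2\exp(-s^2/2)$.
- (Hanson–Wright) If $x\sim N(0,\mathrm{Id}_N)$, $\|M\|\le1$ and $\delta\le1$, then $|x^\top Mx-\operatorname{Tr}M|\le\delta N$ with probability at least $1-2\exp(-c\delta^2N)$.

By a change of variables, assume that $\Sigma=\mathrm{Id}$ and that every $\beta^{(i)}$ is supported on the first $t$ coordinates. Split $X^{(i)}=[X_1^{(i)},X_2^{(i)}]$ and $B=(B_1;B_2)$ accordingly. Fix $A$ with $AA^\top=\mathrm{Id}$. Write $\approx$ for equality up to $Ct^Cp^{-1/4}$, where $C=C(\gamma)$. The estimates below fail with total probability at most $p^C\exp(-\sqrt p/C)$.

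*Part 1: reduction to weights.* Let $\Pi$ project $\mathbb R^{nt}$ onto the space of vectors $(X_2^{(i)}B_2A_i)_{i\le t}$, and let $\Pi_{ij}$ be its $n\times n$ blocks. Set $\hat w_i=1-\operatorname{Tr}\Pi_{ii}/n$. Since $\Pi_{ii}$ has rank at most $p$, we have $\hat w_i\in[1-\gamma,1]$. Also $\sum_i\hat w_i=t-r(p-t)/n\approx t-\gamma r$.

The matrices $\Xi_i=[X_1^{(i)},\varepsilon^{(i)}]$ are independent of $\Pi$. Hanson–Wright gives $n^{-1}\Xi_i^\top(\mathrm{Id}-\Pi)_{ij}\Xi_j\approx\delta_{ij}\hat w_i\mathrm{Id}$. We have $Y^{(i)}-X_1^{(i)}B_1A_i=\Xi_i(\beta^{(i)}-B_1A_i;\sigma)$. Minimizing over $B_2$ and then $B_1$ yields
$$g(S)/n\approx\min_{B_1}\sum_i\hat w_i\big(\|\beta^{(i)}-B_1A_i\|^2+\sigma^2\big).$$

*Part 2: identifying the weights.* We use the leave-one-out method (Bai and Silverstein, 2010). For each row $x$ of $X_2^{(i)}$, let $\xi=A_i\otimes x$. Put $M=n^{-1}\sum\xi\xi^\top$, summed over all $nt$ rows, and $M_\xi=M-\xi\xi^\top/n$. Both have spectrum in $[1/C,C]$, because $\sum_iA_iA_i^\top=\mathrm{Id}$.

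Let $\operatorname{Tr}_2$ be the partial trace over the second factor, and let $\Gamma=n^{-1}\operatorname{Tr}_2M^{-1}$. Replacing $M$ by $M_\xi$ changes $\Gamma$ by $O(1/n)$. Conditioning on $M_\xi$ gives
$$n^{-1}\operatorname{Tr}_2(M_\xi^{-1}\xi\xi^\top)\approx\Gamma A_iA_i^\top.$$
By the Sherman–Morrison formula, the diagonal entry of $\mathrm{Id}-\Pi$ at this row is $(1+\xi^\top M_\xi^{-1}\xi/n)^{-1}\approx(1+A_i^\top\Gamma A_i)^{-1}$. Moreover, $M^{-1}\xi$ equals this entry times $M_\xi^{-1}\xi$. Averaging over rows, and applying $n^{-1}\operatorname{Tr}_2$ to $M^{-1}M=\mathrm{Id}$, we get
$$\hat w_i(1+A_i^\top\Gamma A_i)\approx1,\qquad\Gamma A\hat wA^\top\approx\gamma\,\mathrm{Id}.$$
Thus $\nabla\psi(\log\hat w)\approx0$, and (A.1) gives $\hat w\approx w$.

*Part 3: uniformity.* The least squares formula expresses $g/n$ through the inverse of $n^{-1}\sum_iA_iA_i^\top\otimes X^{(i)\top}X^{(i)}$. This matrix has spectrum in $[1/C,C]$ simultaneously for all $A$ with orthonormal rows. Hence the first three derivatives of $g/n$ are bounded by $Ct^C$. By (A.1), $F$ is $Ct^C$-Lipschitz in $S$. A union bound over a $p^{-1}$-net of size $\exp(Ct^2\log p)$ proves the uniform estimate. For fixed $t$, rescaling the labels and interpolating between the $C^0$ and $C^3$ bounds gives $C^2$ convergence.

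*Part 4: local minimizers.* We handle deficient rank as in Ha et al. (2018). Suppose $(A,B)$ is a local minimizer and $y^\top A=0$ for some $y\ne0$. Then $(A,B+xy^\top)$ is also a local minimizer for all small $x$. Stationarity in $A$ at these points forces the gradient with respect to the product $BA$ to vanish. So $BA$ is the matrix of single-task least squares estimates. That matrix almost surely has rank at least $r$, a contradiction. For $A$ of rank $r$, the optimal $B$ is unique and continuous in $A$, which gives the correspondence. ∎

**Proof of Lemma 2.3.** Let $\tilde G=DGD$ and $\nu_i=\gamma(\tilde GQ)_{ii}/w_i$. Differentiating (2.1) gives $\mathrm dF=-\langle\tilde G+\nu,\mathrm dP\rangle$. So $P$ is critical exactly when $H=\tilde G+\nu$ commutes with $P$. For such an $H$, the definition of $\nu$ reads $w_i\nu_i=\gamma(m_i-q_i\nu_i)$, which is equivalent to (2.2).

(i) We have $m_i=(Q\tilde GQ)_{ii}+(1-2h_i)\nu_i+((P\circ P)\nu)_i$. Substituting this in (2.2) gives $\nu=L\,((Q\tilde GQ)_{ii})_{i\le t}$. The matrix $P\circ P$ has nonnegative entries and row sums $h_i\le1$, so $L$ has nonnegative entries. Thus $\nu\ge0$ and $H\succeq0$. The other bounds follow from $m_i\le bq_i$.

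(ii) The Rayleigh quotient of $G$ at $Dx$ is $(H-\nu)[x]/w[x]$. For the first bound, apply the Courant–Fischer theorem to the span of $\operatorname{ran}Q$ and an eigenvector for $a$. For the second, use the span of $\operatorname{ran}P$ and an eigenvector for $b$.

(iii) For $c\in\mathbb R$, define
$$\Lambda_P=D^{-1}P(H-c)PD^{-1},\qquad\Lambda_Q=D^{-1}Q(c-H)QD^{-1},\qquad\eta_i=(c-\nu_i)/w_i.$$
Then $G=\Lambda_P-\Lambda_Q+\eta$. Take any symmetric $K$ and any $h'$ with $\sum_ih_i'=r$, and put $w'=1-\gamma h'$. We claim
$$\langle G,K\rangle-F(P)=\langle\Lambda_P,K\rangle+\langle\Lambda_Q,w'-K\rangle+\sum_i\eta_i\big[K_{ii}-w_i'(1-h_i')+\gamma(h_i'-h_i)^2\big].\tag{A.2}$$
The terms in $K$ agree, and so do the quadratic terms in $h'$. At $h'=h$, the derivative of the right side in $h_i'$ is
$$\eta_id_i-\gamma(\Lambda_Q)_{ii}=\frac{(c-\nu_i)d_i-\gamma(cq_i-m_i)}{w_i}=c.$$
The linear terms therefore sum to zero. Both sides vanish at $(K,h')=(DQD,h)$, which proves (A.2).

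Now take a curve $P_s=P+s(Z+Z^\top)+O(s^2)$ with $Z=PZQ$. Put $K=D_sQ_sD_s$, so that $w'-K=D_sP_sD_s$, and let $e_i=\gamma Z_{ii}/w_i$. Then $D^{-1}D_s=\mathrm{Id}-se+O(s^2)$, and
$$PD^{-1}D_sQ_s=-s(Z+PeQ)+O(s^2),\qquad QD^{-1}D_sP_s=s(Z-PeQ)^\top+O(s^2).$$
Set $T=Z+PeQ$, so that $\tilde T=Z-PeQ$. Since $P\circ Q=\operatorname{diag}(h)-P\circ P$, the diagonal of $T$ is $L^{-1}e$. In particular, $Z\mapsto T$ is invertible. The coefficient of $s^2$ in (A.2) is
$$\operatorname{Tr}\big(T^\top(H-c)T\big)+\operatorname{Tr}\big(\tilde T(c-H)\tilde T^\top\big)+\frac4\gamma\sum_i(c-\nu_i)w_ie_i^2.$$
Taking $c=0$ gives (2.3).

(iv) Take $c\in(b,a)$. The last display is at least $(a-c)\|T\|_F^2$. All terms on the right of (A.2) are nonnegative at every feasible point of (4.1), including $K=D'Q'D'$ for any other projection $P'$. If they vanish, then $D^{-1}\operatorname{ran}P\subseteq\ker K=D'^{-1}\operatorname{ran}P'$. Lemma 2.1 then gives $P'=P$. ∎

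## B Proof of Theorem 3.1

Call a critical point *stable* if $\mathcal H\succeq0$. We need three claims.

**Claim B.1.** *At a stable point, for all complex $u\in\operatorname{ran}P$ and $v\in\operatorname{ran}Q$ with $\|u\|=1$,*
$$H[v]\le H[u]\cdot\min\Big\{\frac{\|v\|^2}{(1-\gamma)^2},\ \|v\|^2+\frac{4\gamma}{(1-\gamma)^3}\|u\circ v\|^2\Big\}.$$

**Claim B.2.** *If $\gamma\le\gamma_0$ and some stable point has $a\le b$, then $\theta\ge(1-\gamma)^2$.*

**Claim B.3.** *If $t=2$, then Claim B.2 holds for every $\gamma\in(0,1)$.*

When $a\le b$, Lemma 2.3(ii) gives $b>0$. We then rescale $G$ so that $b=1$. Claim B.1 gives $a\ge(1-\gamma)^2$ at such a stable point.

**Proof of Theorem 3.1.** (i) If $\gamma<1/4$, a stable point with $a\le b=1$ gives $\theta\ge(1-\gamma)((1-\gamma)^2-\gamma)\ge1-4\gamma$ by Lemma 2.3(i)–(ii). Together with Claims B.2 and B.3, this shows that under each hypothesis of the theorem, every stable point has $a>b$. By Lemma 2.3(iv), $F$ has exactly one stable point, and its Hessian there is positive definite. On a compact manifold, this property persists under small $C^2$ perturbations. Proposition 2.2 completes the proof.

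(ii) Let $u=(1,-1)/\sqrt2$ and $v=(1,1)/\sqrt2$. Take
$$G=(vv^\top+\theta uu^\top)\oplus\tfrac2{1-\gamma}\mathrm{Id}_{r-1}\oplus0_{t-r-1},\qquad P=uu^\top\oplus\mathrm{Id}_{r-1}\oplus0.$$
With $\bar w=1-\gamma/2$ and $a=\bar w\theta+\gamma/2$, equation (2.2) holds for
$$H=(vv^\top+auu^\top)\oplus2\,\mathrm{Id}\oplus0,\qquad\nu=(\gamma/2,\gamma/2,0,\dots,0).$$
Expand $T$ in the basis formed by $u$, $v$ and the remaining coordinate vectors. Only the component $uv^\top$ has a nonzero diagonal. For that component, $e=\gamma\,u\circ v$ and $\tilde T=(1-\gamma)T$.

Thus $\mathcal H$ is diagonal in this basis. Its coefficients are among $a$, $1$, $2$ and $a-a_0$, where
$$a_0=(1-\gamma)^2+\gamma^2\bar w=\bar w(1-\gamma)^2+\gamma/2.\tag{B.1}$$
All are positive when $\theta>(1-\gamma)^2$. So $P$ is a strict local minimizer with $F(P)=\bar w$. Exchanging $u$ and $v$ in $P$ gives the smaller value $\bar w\theta$. Now apply Proposition 2.2. ∎

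**Proof of Claim B.1.** For a unit $y\in\operatorname{ran}Q$, let $z=\bar u\circ y$. The Schur product theorem and the identity $\mathrm{Id}=P\circ P+2P\circ Q+Q\circ Q$ give
$$zz^*\preceq P\circ Q\preceq\tfrac12(\mathrm{Id}-P\circ P)\preceq\tfrac\gamma2L^{-1}.\tag{B.2}$$
Hence $L[z]\le\gamma/2$. The matrix $E=Q\operatorname{diag}(u)L\operatorname{diag}(\bar u)Q$ therefore has spectrum in $[0,\gamma/2]$.

The Hermitian extension of $\mathcal H$ is nonnegative. At $T=uy^*$ we have $\tilde T^*u=(\mathrm{Id}-2E)y$. Since $H\succeq0$ and $\nu\ge0$, equation (2.3) gives $H[(\mathrm{Id}-2E)y]\le H[u]\|y\|^2$ for all $y\in\operatorname{ran}Q$. Take $y=(\mathrm{Id}-2E)^{-1}v$. For $x\in[0,\gamma/2]$, the number $(1-2x)^{-2}$ is at most both $(1-\gamma)^{-2}$ and $1+4x(1-\gamma)^{-2}$. Finally, $E[v]\le\frac\gamma{1-\gamma}\|u\circ v\|^2$. ∎

**Proof of Claim B.2.** All constants in this proof are absolute. The notation $o(\cdot)$ refers to $\gamma\to0$, uniformly in $t,r,G,P$. We write $\gamma'=\gamma(1-C\sqrt\gamma)$ for a large constant $C$.

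Suppose $\theta<(1-\gamma)^2$. Choose $\lambda_{r+1}<\lambda_-<\lambda_+<\lambda_r$ with $\lambda_-=(1-\gamma)^2\lambda_+$, and put $c=(1-\gamma)\lambda_+$.

*Part 1: locating the gap.* Apply Claim B.1 to a unit eigenvector $u$ for $a$ and the $i$-th column of $Q$. Since $\sum_ju_j^2Q_{ij}^2\le h_i+h_iq_i\le2h_i$, we get $m_i\le a(q_i+O(\gamma)h_i)$. Using $d_i\ge1-2\gamma h_i$, we obtain
$$\nu_i\le\gamma a\big(1-(1-O(\gamma))h_i\big)\le\gamma a.\tag{B.3}$$
Lemma 2.3(ii) now gives $\lambda_{r+1}\ge(1-\gamma)a$ and $\lambda_r\le1/(1-\gamma)$. Therefore
$$(1-\gamma)^2\le a<c<1.\tag{B.4}$$
Define
$$\pi_i^+=\nu_i+\lambda_+w_i-c=\nu_i+\gamma\lambda_+q_i,\qquad\pi_i^-=c-\nu_i-\lambda_-w_i=\gamma c\big(1+(1-\gamma)h_i\big)-\nu_i.$$
By (B.3) and (B.4),
$$\pi_i^+\ge0,\qquad\pi_i^-\ge2\gamma'h_i,\qquad\pi_i^++\pi_i^-\ge2\gamma'.\tag{B.5}$$

*Part 2: a plane that meets both sides of the gap.* Let $J=H-c$. Apply $D^{-1}$ to the leading and trailing eigenspaces of $G$. This gives subspaces $\mathcal E_+$ and $\mathcal E_-$, of dimensions $r$ and $t-r$, on which $J\succ\pi^+$ and $J\prec-\pi^-$ respectively. These inequalities are strict. After a small perturbation we may therefore write
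$$\mathcal E_+=\{x+Rx:x\in\operatorname{ran}P\},\qquad\mathcal E_-=\{y+R'y:y\in\operatorname{ran}Q\},$$
with linear maps $R:\operatorname{ran}P\to\operatorname{ran}Q$ and $R':\operatorname{ran}Q\to\operatorname{ran}P$. Since $J$ commutes with $P$, every nonzero complex $x\in\operatorname{ran}P$ satisfies
$$J[R'Rx]\le-J[Rx]<J[x].$$

We argue as in Stein (1952). Since $a<c$, some such $x$ has $J[x]<0$. Its iterates under $R'R$ cannot tend to zero. Hence $R'R$ has a complex unit eigenvector $u$ with eigenvalue $|\mu|\ge1$. The inequality $|\mu|^2J[u]<J[u]$ forces $J[u]<0$, and then $J[Ru]>0$.

Put $v=Ru/\|Ru\|$. Then $H[u]<c<H[v]$. The plane spanned by $u$ and $v$ contains both $u+Ru\in\mathcal E_+$ and $Ru+\mu u\in\mathcal E_-$.

*Part 3: the gap $1-a$ is nearly maximal.* We have $\|v-Hv\|^2\le1-H[v]\le2\gamma$. Every $y\in\operatorname{ran}Q$ satisfies $|y_i|^2\le q_i\|y\|^2$. By Cauchy–Schwarz,
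$$m_i\ge|(Hv)_i|^2\ge|v_i|^2-3\sqrt\gamma\,q_i.$$
It follows that $\pi_i^+\ge2\gamma'|v_i|^2$. Set $\vartheta_i=\min\{\pi_i^+/(2\gamma'),1-|u_i|^2\}$. Using (B.5), we get
$$|v_i|^2\le\vartheta_i\le1-|u_i|^2,\qquad\pi_i^+\ge2\gamma'\vartheta_i,\qquad\pi_i^-\ge2\gamma'(1-\vartheta_i).$$

By Part 2, the compression of $J-2\gamma'\vartheta$ to the plane has one eigenvalue above $0$ and one below $-2\gamma'$. After multiplying $u$ and $v$ by phases, its eigenvectors are
$$x=u\cos\phi+v\sin\phi,\qquad x'=-u\sin\phi+v\cos\phi,\qquad\phi\in[0,\pi/2].$$
Subtracting the two eigenvalues gives
$$(1-2\cos^2\phi)\big(H[v]-H[u]\big)>2\gamma'\sum_ik_i,\qquad k_i=\vartheta_i|x_i|^2+(1-\vartheta_i)|x_i'|^2.\tag{B.6}$$
In particular $1-2\cos^2\phi>0$. By Claim B.1, some index $i$ satisfies
$$k_i<(2-4\cos^2\phi+o(1))\,UV,\qquad U=|u_i|^2>0,\quad V=|v_i|^2>0.$$
On the other hand, $k_i\ge V|x_i|^2+U|x_i'|^2+(1-U-V)\min(|x_i|^2,|x_i'|^2)$, and
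$$\begin{aligned}V|x_i|^2+U|x_i'|^2&=2UV+(U-V)^2\sin^2\phi+2(V-U)\operatorname{Re}(u_i\bar v_i)\sin\phi\cos\phi\\&\ge(2-\cos^2\phi)UV+\big(|U-V|\sin\phi-\sqrt{UV}\cos\phi\big)^2.\end{aligned}$$
Comparing the two bounds gives
$$3UV\cos^2\phi+\big(|U-V|\sin\phi-\sqrt{UV}\cos\phi\big)^2+(1-U-V)\min(|x_i|^2,|x_i'|^2)=o(UV).$$

The three terms are nonnegative. In turn they give $\cos\phi=o(1)$, then $U/V=1+o(1)$, and then $U+V=1-o(1)$. So $|x_i|^2$ and $|x_i'|^2$ both equal $\frac12+o(1)$.

Since $x\perp x'$, we have $\sum_j|x_j||x_j'|\ge2|x_i||x_i'|=1-o(1)$. The vectors $(|x_j|)_j$ and $(|x_j'|)_j$ are thus $o(1)$ apart, and $\sum_jk_j\ge\sum_j\min(|x_j|^2,|x_j'|^2)=1-o(1)$. Now (B.6) and (B.4) yield
$$a=1-2\gamma+o(\gamma).\tag{B.7}$$

*Part 4: expansion around two tasks.* From here on, let $u\in\operatorname{ran}P$ and $v\in\operatorname{ran}Q$ be real unit vectors with $Hu=au$ and $Hv=v$. Put
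$$z=u\circ v,\quad\rho_i=u_i^2+v_i^2\le1,\quad\tau_i=u_i^2-v_i^2,\quad\delta=2-4\|z\|^2=\sum_i\big(\rho_i(1-\rho_i)+\tau_i^2\big).$$
Claim B.1 and (B.7) give $\delta=o(1)$. Since $u_i^2\le h_i\le1-v_i^2$ and $v_i^2\le m_i\le1-u_i^2$,
$$|2h_i-1-\tau_i|\le1-\rho_i,\qquad|2m_i-1+\tau_i|\le1-\rho_i.\tag{B.8}$$

Let $\varphi$ be any function on $[0,1]^2$ with $C^2$ norm $O(1)$ and $\varphi(\frac12,\frac12)=0$. We claim
$$\sum_iu_i^2\varphi(h_i,m_i)=O(\delta),\qquad\sum_iv_i^2\varphi(h_i,m_i)=O(\delta).\tag{B.9}$$
By (B.8), $\varphi(h_i,m_i)$ is a fixed multiple of $\tau_i$ plus $O(\tau_i^2+1-\rho_i)$. The remainder contributes $O(\delta)$. For the linear term, $\sum_i\tau_i=0$ and $|\tau_i|\le\rho_i$ give
$$\sum_i(\rho_i\pm\tau_i)\tau_i=\sum_i\big(\pm\tau_i^2-(1-\rho_i)\tau_i\big)=O(\delta).$$
This proves (B.9).

Now test (2.3) at $T=uv^\top$, and let $\ell=L[z]=\langle z,e\rangle$. We have $QHQ\succeq vv^\top$, $\ u^\top\tilde Tv=1-2\ell$, and $\nu_i\ge\gamma v_i^2/d_i$. Stability and Cauchy–Schwarz give
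$$a\ge(1-2\ell)^2+4\sum_i\frac{w_iv_i^2e_i^2}{d_i}\ge(1-2\ell)^2+\frac{4\ell^2}{\sum_iu_i^2d_i/w_i}.$$
By (B.2), $(P\circ P)[z]\le\|z\|^2-2\|z\|^4=O(\delta)$. Hence $\ell=\gamma/2-\gamma\delta/4+O(\gamma^2\delta)$. By (B.9), the last denominator equals $1/\bar w+O(\delta)$. With $a_0$ as in (B.1), we conclude that
$$\kappa:=a-a_0\ge(1-O(\gamma))\gamma\delta\ge0.\tag{B.10}$$
Also $\kappa=o(\gamma)$ by (B.7).

*Part 5: the contradiction.* By (2.2), $G(Dv)=\zeta^+\circ Dv$ and $G(Du)=\zeta^-\circ Du$, where $\zeta_i^+=(1-\nu_i)/w_i$ and $\zeta_i^-=(a-\nu_i)/w_i$. Put $\Delta_i=h_i-m_i$. Expanding in $\gamma$,
$$\zeta_i^+=1+\gamma\Delta_i+\gamma^2\varphi_+(h_i,m_i),\qquad\zeta_i^-=(1-\gamma)^2+\kappa/w_i+\gamma\Delta_i+\gamma^2\varphi_-(h_i,m_i).$$
The functions $\varphi_\pm$ have $C^2$ norm $O(1)$. They vanish at $(\frac12,\frac12)$ for every $\gamma$; for $\varphi_-$ this is (B.1).

Let $\mu_+,s_+^2$ be the mean and variance of the spectral measure of $G$ at $Dv/\|Dv\|$. They equal the mean and variance of $\zeta^+$ under weights proportional to $w_iv_i^2$. Define $\mu_-,s_-^2$ in the same way from $u$. By (B.9) and (B.10),
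$$\begin{aligned}\mu_+&=1+\gamma\sum_iv_i^2\Delta_i+O(\gamma\kappa),&s_+^2&\le\gamma^2\sum_iv_i^2\Delta_i^2+O(\gamma^2\kappa),\\\mu_-&=(1-\gamma)^2+\kappa+\gamma\sum_iu_i^2\Delta_i+O(\gamma\kappa),&s_-^2&\le\gamma^2\sum_iu_i^2\Delta_i^2+O(\gamma^2\kappa).\end{aligned}$$
All four sums are $O(\delta)$. In particular, $\mu_+=1+o(\gamma)$, $\ \mu_-=1-2\gamma+o(\gamma)$, and $s_\pm^2=o(\gamma^2)$.

Since $(G-\lambda_+)(G-\lambda_-)\succ0$, we have the inequality of Temple (1928):
$$(\lambda_+-\mu_\pm)(\mu_\pm-\lambda_-)<s_\pm^2.\tag{B.11}$$
By (B.4), $\lambda_-<1-\gamma<\lambda_+$. So (B.11) gives $\lambda_+\le1+o(\gamma)$ and $\lambda_-\ge1-2\gamma-o(\gamma)$. Because $\lambda_-=(1-\gamma)^2\lambda_+$, both $\mu_+-\lambda_-$ and $\lambda_+-\mu_-$ equal $(2+o(1))\gamma$. A second use of (B.11) gives
$$0=\lambda_--(1-\gamma)^2\lambda_+>\kappa+\gamma\sum_i\Big(\tau_i\Delta_i-\frac12\rho_i\Delta_i^2\Big)-o(1)\kappa.\tag{B.12}$$

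It remains to bound the sum. Since $\sum_i\rho_i=2$ and $\sum_i\min(\rho_i,1-\rho_i)\le2\delta$, exactly two indices have $\rho_i>\frac12$. Let $\omega=o(1)$ be the sum of $1-\rho_i$ over these two. It also equals the sum of $\rho_i$ over the other indices. Hence $\delta\ge(2-o(1))\omega$.

For the two large indices, (B.8) gives $|\Delta_i-\tau_i|\le1-\rho_i$. The summand in (B.12) equals
$$\tau_i^2\Big(1-\frac{\rho_i}2\Big)+(1-\rho_i)\tau_i(\Delta_i-\tau_i)-\frac{\rho_i}2(\Delta_i-\tau_i)^2\ge-\frac32(1-\rho_i)^2.$$
For the other indices, $|\Delta_i|\le1$ shows that the summand is at least $-\frac32\rho_i$. The sum is therefore at least $-(\frac32+o(1))\omega\ge-(\frac34+o(1))\delta$.

By (B.10) and (B.12), $0>(\frac14-o(1))\kappa$. Since $\kappa\ge0$, this is impossible once $\gamma$ is below an absolute constant. ∎

**Proof of Claim B.3.** Write $P=uu^\top$ and $Q=vv^\top$, with $a\le b=1$. Then $m_i=q_i$ and $1-\nu_i=w_i/d_i$, so
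$$G=\operatorname{diag}(1/d)-(1-a)D^{-1}uu^\top D^{-1}.$$
Put $\alpha=1-\gamma$ and $\xi=h_1h_2\in[0,\frac14]$. Define
$$\Omega=d_1d_2=1-\gamma^2+4\gamma^2\xi,\qquad y=\gamma\xi\Big(\frac1{w_1}+\frac1{w_2}\Big),\qquad s=\frac{1-2\gamma\xi}{\alpha+2\gamma\xi}\in[1,1/\alpha].$$
In the proof of Lemma 2.3(iii), the direction $Z=uv^\top$ has $T=(1+y)Z$ and $\tilde T=(1-y)Z$. Hence
$$\mathcal H=a(1+y)^2-(1-y)^2-4\gamma\xi\sum_i\nu_i/w_i=8\gamma\xi/\Omega-(1-a)(1+y)^2.$$

For fixed $P$, stability and $a\le1$ confine $a$ to an interval. The matrix $G$ is affine in $a$, and the condition $\lambda_2\ge\alpha^2\lambda_1$ is convex. It suffices to check the two endpoints. At $a=1$, the eigenvalue ratio is at least $(1-\gamma)/(1+\gamma)\ge\alpha^2$.

At the other endpoint $\mathcal H=0$. Let $\chi=8\gamma\xi/(1+y)$. Substituting $1+y=(\alpha+2\gamma\xi)/(\alpha+\gamma^2\xi)$ gives the identities
$$\chi=\Omega-\alpha^2(2s-1),\qquad\Omega=\frac{2+\alpha^2(s-1)}{s+1}.$$
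Using $\sum_ih_id_i/w_i=1+y$ and $\sum_ih_i/w_i=s(1+y)$, we get
$$\Omega^2\det G=\Omega-\chi=\alpha^2(2s-1),\qquad\Omega\operatorname{Tr}G=2-s\chi=\Omega+\alpha^2(2s^2-2s+1).$$
So $G\succ0$, and the desired bound $\operatorname{Tr}G\le(\alpha+\alpha^{-1})\sqrt{\det G}$ becomes
$$\frac{2+\alpha^2(s-1)}{s+1}+\alpha^2(2s^2-2s+1)\le(1+\alpha^2)\sqrt{2s-1}.$$
For fixed $s\ge1$, both sides are affine in $\alpha^2\in[0,s^{-2}]$. The inequality is clear at $\alpha=0$. At $\alpha=1/s$ it reads $2s^2\le(1+s^2)\sqrt{2s-1}$, which follows from
$$(2s-1)(1+s^2)^2-4s^4=(s-1)^2(2s^3-s^2-1)\ge0.\qquad∎$$

## C Proof of Theorem 3.3

We choose the critical point first and then construct $G$. Let $V\in\mathbb R^{9\times2}$ have rows
$$V_1=V_2=V_5=V_6=\frac{(3,1)}{\sqrt{72}},\qquad V_3=V_4=V_7=V_8=\frac{(3,-1)}{\sqrt{72}},\qquad V_9=\big(0,\sqrt{8/9}\big).$$
Its columns are orthonormal. Set
$$Q=VV^\top,\qquad N=\operatorname{diag}(1,\tfrac15),\qquad\nu_i=\gamma N[V_i]/d_i,\qquad M=N-V^\top\nu V.$$
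As $\gamma\to1$, we have $w_i\to q_i$ and $d_i\to2q_i$. So $\nu_i\to0.46$ for $i\le8$, $\ \nu_9\to0.1$, and $M\to\operatorname{diag}(0.54,0.06)\succ0$.

For $j\le4$, let $u_j\in\operatorname{ran}P$ have entries $1/\sqrt2$ and $-1/\sqrt2$ at positions $2j-1$ and $2j$, and zeros elsewhere. Let $P_1$ project onto the orthogonal complement of $\operatorname{span}(u_1+u_2,u_3+u_4)$ in $\operatorname{ran}P$. For $\Lambda>0$, define $G$ by
$$DGD=(VM-P\nu V)M^{-1}(VM-P\nu V)^\top+\Lambda P_1.$$
Then $G\succeq0$ has rank $2+5=7$, so $\min F=0$. The matrix $H=DGD+\nu$ satisfies $PHQ=0$ and $QHQ=VNV^\top$. Thus (2.2) holds, and $P$ is critical with $F(P)=\operatorname{Tr}M>0$.

We have $\mathcal H(T)\ge\Lambda\|P_1T\|_F^2+\mathcal H_0(T)$, where $\mathcal H_0$ is (2.3) with its first term replaced by $\operatorname{Tr}(T^\top\nu T)$. The form $\mathcal H_0$ does not depend on $\Lambda$. If it is positive definite on $\{T:P_1T=0\}$, then $\mathcal H\succ0$ for large $\Lambda$.

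Such a $T$ equals $\sum_ju_j(V\xi_j)^\top$, with $\xi_1=\xi_2$ and $\xi_3=\xi_4$ in $\mathbb R^2$. Because the rows of $V$ come in equal pairs, $(P\circ P)u_j=(1-2q_1)u_j$, and so $Lu_j=(\gamma/d_1)u_j$. It follows that
$$e=\frac\gamma{d_1}\sum_j\langle V_{2j},\xi_j\rangle u_j,\qquad\tilde T=\sum_ju_j(V\tilde\xi_j)^\top,\qquad\tilde\xi_j=\xi_j-\frac{2\gamma}{d_1}\langle V_{2j},\xi_j\rangle V_{2j}.$$
Let $\xi_j^\parallel$ and $\xi_j^\perp$ be the components of $\xi_j$ parallel and orthogonal to $V_{2j}$. As $\gamma\to1$, we have $\tilde\xi_j\to\xi_j^\perp$. Also $N[\xi_j^\perp]=0.28\|\xi_j^\perp\|^2$. Hence
$$\mathcal H_0(T)\to\sum_j\big(0.46\|\xi_j\|^2-0.28\|\xi_j^\perp\|^2-0.46\|\xi_j^\parallel\|^2\big)=0.18\sum_j\|\xi_j^\perp\|^2.$$
The limit is positive definite because $(3,1)$ and $(3,-1)$ are not parallel. So $P$ is a strict local minimizer for $\gamma$ close to one and $\Lambda$ large. Proposition 2.2 transfers this to $f$. ∎

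## D Proof of Theorem 4.1

**Claim D.1.** *If $\theta<\theta_\star$, then $F$ has a critical point with $a-b\ge(1-\gamma)\lambda_r-(1+\gamma)\lambda_{r+1}>0$.*

*Proof.* At any critical point with $a\ge b$, Lemma 2.3(i)–(ii) gives $a\ge(1-\gamma)\lambda_r$ and $b\le(1+\gamma)\lambda_{r+1}$. Keep $G$ fixed, and consider the set of parameters in $[0,\gamma]$ for which a critical point with $a>b$ exists. It contains $0$, where $F$ is the principal component objective. It is open by nondegeneracy of the Hessian and the implicit function theorem. It is closed by compactness, since the bounds above keep $a-b$ away from zero. So it contains $\gamma$. ∎

**Proof of (i).** Estimate $G_{ij}$ by $n^{-2}\langle X^{(i)\top}Y^{(i)},X^{(j)\top}Y^{(j)}\rangle$ for $i\ne j$. Estimate $G_{ii}$ by $\|Y^{(i)}\|^2/n-\mathrm{RSS}_i/(n-p)$, where $\mathrm{RSS}_i$ is the single-task residual sum of squares. These estimates are unbiased with variance $O(1/p)$. Call the resulting matrix $\hat G$.

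The feasible set of (4.1) is bounded. Within $\sum_ih_i'=r$, it contains a ball of inverse-polynomial radius around
$$h_i'=r/t,\qquad K=(1-\gamma r/t)(1-r/(2t))\,\mathrm{Id}.$$
The ellipsoid method therefore finds feasible points that are optimal for $\hat G$ to any inverse-polynomial accuracy, in polynomial time (Grötschel et al., 1988). Let $\epsilon'=(\epsilon/t)^{C_2}$ for a large constant $C_2$, and take $C_1$ larger still. By Chebyshev's inequality, with probability at least $0.9$ we obtain a feasible $(K,h')$ that is $\epsilon'$-optimal for $G$, and $\|\hat G-G\|\le\epsilon'$.

We form two candidate row spaces: the top $r$ eigenspace $S_1$ of $\hat G$, and the bottom $r$ eigenspace $S_2$ of $K$. We fit $B$ by least squares for each, and return the better fit. By Proposition 2.2, it suffices to show that one candidate has $F\le\min F+\epsilon/2$.

If $\lambda_r\le\epsilon/(4t)$, then $w_i\le1$ gives $F(S_1)\le\langle G,\mathrm{Id}-\Pi_{S_1}\rangle\le t\lambda_{r+1}+2t\epsilon'\le\epsilon/2$.

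Otherwise, take the point $P$ of Claim D.1, with row space $S$, and put $\delta=(a-b)/2$. Then $\delta$ is at least a constant times $\epsilon/t$. Use (A.2) with $c=(a+b)/2$. Its terms are nonnegative, and their sum is at most $\epsilon'$. Moreover, $\Lambda_P\succeq\delta\Pi_S$ and $\Lambda_Q\succeq\delta\Pi_{S'}$, where $S'=D^{-1}\operatorname{ran}Q$. Thus
$$\langle\Pi_S,K\rangle\le\epsilon'/\delta,\qquad\langle\Pi_{S'},w'-K\rangle\le\epsilon'/\delta.$$
The second bound shows that $K$ has $t-r$ eigenvalues of size at least $(1-\gamma)/2$. So $K\succeq\frac{1-\gamma}2(\mathrm{Id}-\Pi_{S_2})$. The first bound then gives
$$\|\Pi_{S_2}-\Pi_S\|_F^2\le\frac{4\epsilon'}{(1-\gamma)\delta}.$$
Since $F$ is $Ct^C$-Lipschitz and $S$ minimizes it, $S_2$ is accurate enough when $C_2$ is large. ∎

**Proof of (iii).** Let $t=k+1$ and $G_0=\operatorname{diag}(1,\theta,\dots,\theta)$. For $P=uu^\top$, the objective depends only on $h_i=u_i^2$:
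$$F_0(h)=\sum_i(G_0)_{ii}(1-\gamma h_i)(1-h_i).$$
All partial derivatives agree at $h^\star=(1-k\eta,\eta,\dots,\eta)$, where
$$\eta=\frac{\theta(1+\gamma)-(1-\gamma)}{2\gamma(k+\theta)}\in(0,1/k).$$
On the simplex, we therefore have
$$F_0(h)-F_0(h^\star)\ge\gamma\theta\|h-h^\star\|^2.\tag{D.1}$$
The vectors $u_i=\pm\sqrt{h_i^\star}$ give $2^{t-1}$ distinct strict minimizers. By Proposition 2.2, $g$ has a local minimizer near each of them with high probability. ∎

**Proof of (ii).** Fix a rational $\theta\in(\theta_\star,\theta_0)$, and keep the notation of part (iii). Take a Max-Cut instance with $k$ vertices, $N_E$ edges and adjacency matrix $M$. We may assume that $k$ is large. Set
$$G=G_0-\kappa\,(0\oplus M),\qquad\kappa=k^{-11},\qquad\epsilon=k^{-13}.$$
Then $G\succeq0$, $\lambda_1=1$ and $\lambda_2\le\theta_0$. Let $B^\star$ be $G^{1/2}$ padded with zero rows. Sample noiseless data in a dimension $p$ that is a sufficiently large polynomial in $k$.

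Suppose HPS is tractable at $\theta_0$. By Proposition 2.2, with probability at least $2/3-\epsilon$ the algorithm's output yields a unit vector $u$ with $F(uu^\top)\le\min F+3\epsilon$. Its signs are those of the returned $A$. (If $A=0$, any nonzero $A$ does at least as well after refitting $B$.) By (2.1),
$$F(uu^\top)=F_0(h)+\kappa I(u),\qquad I(u)=(0\oplus M)[Du],\qquad|I(u)|\le k.$$
So (D.1) gives $\|h-h^\star\|^2=O(\kappa k)$. Let $\bar u_i=\pm\sqrt{h_i^\star}$ have the signs of $u$, chosen arbitrarily where $u_i=0$. Then
$$\|u-\bar u\|^2\le\|h-h^\star\|_1=O(k\sqrt\kappa).$$
The map $u\mapsto Du$ is Lipschitz with a constant depending only on $\gamma$. Hence $|I(u)-I(\bar u)|=O(k^{3/2}\kappa^{1/4})=O(k^{-5/4})$.

It follows that $\bar u$ minimizes $I$ over all sign patterns of $\sqrt{h^\star}$ up to an error $O(k^{-5/4})$. Finally,
$$I(\bar u)=2\eta(1-\gamma\eta)\big(N_E-2\operatorname{cut}(\bar u)\big),$$
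where $\operatorname{cut}(\bar u)$ counts the edges whose endpoints have different signs. Distinct cut sizes give values that differ by at least a constant times $1/k$. The signs of the output weights therefore form a maximum cut, and $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
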